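# SENSITIVITY OF THE CZEKANOWSKI–DICE TABLE FOR ALMOST ALL DIGRAPHS

Claude

*Autonomous unpublished manuscript*

SUMMARY – *Ferré and Jouve analyse a digraph, with a loop at each vertex, through a table of Czekanowski–Dice distances. We ask which changes of arcs this table can miss. On a set containing almost all digraphs of order $n$, we determine the distance between any two tables up to absolute constant factors. It follows that almost every digraph is determined by its table, up to reversal of all its arcs. Complementation is a hidden approximate symmetry, which is resolved at a root mean square precision of order $n^{-3/4}$. For particular digraphs, the exact table does not even tell whether a sink set exists.*

KEYWORDS – Dissimilarity, Random digraph, Reconstruction, Perturbation, Sink set.

## 1 INTRODUCTION

A statistical analysis of a network often begins by replacing its arcs with a table of distances between its vertices. Whatever is lost at that stage is lost for the embedding and the clustering that follow. Ferré and Jouve [7] look for sink sets using a table which averages the Czekanowski–Dice indices of the out-neighbourhoods and of the in-neighbourhoods. They observe that a sink and a source give the same table, and they study perturbations small enough to leave their analysis intact. We ask the opposite question: *by how much must the table move when arcs are changed?*

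The closest work concerns the recovery of a binary matrix $M$ from the two matrices $MM^T$ and $M^TM$, each known exactly. Everett and Borgatti [6] argue that little is lost in this way. Kirkland [12] and Kim and Kirkland [11] study the exceptions, called Gram mates, and reconstruction heuristics are given in [3] and [2]. For almost all undirected graphs, exact recovery from $M^2$ follows from the controllability theorem of O'Rourke and Touri [14]. Here the two products are merged into one table, with unknown denominators, and we want an estimate valid at every level of error.

All digraphs have vertex set $V=\{1,\dots,n\}$ and a loop at each vertex. A property holds for *almost all* digraphs if the proportion of the $2^{n(n-1)}$ digraphs having it tends to 1. A sink set is a non-empty proper subset of $V$ that no arc leaves. We write $G^T$ for the converse of $G$, $\bar G$ for its complement (loops being kept), and $|G\triangle G'|$ for the number of arcs belonging to exactly one of $G$ and $G'$. With $\deg_G(i)=|\Gamma^+(i)|+|\Gamma^-(i)|$, put

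$$\delta(G,G')=\min_{H\in\{G,\,G^T,\,\bar G,\,\bar G^T\}}|H\triangle G'|,\qquad \rho(G,G')=\delta(G,G')+\sum_i\big(\deg_G(i)-\deg_{G'}(i)\big)^2 .$$

Our main result, Theorem 4.6, provides a set containing almost all digraphs such that any two of its members, with distances $d$ and $d'$, satisfy

$$c\,\frac{\rho(G,G')}{n}\;\le\;\sum_{i,j}\big(d^2(i,j)-d'^2(i,j)\big)^2\;\le\;C\,\frac{\rho(G,G')}{n}.$$

Here $c$ and $C$ are positive absolute constants. The estimate covers the whole range, from one modified arc to two unrelated digraphs.

We proceed in three steps:

1. the table is written as a quadratic term, a degree term and a remainder;
2. two examples show that some digraphs have to be excluded;
3. the estimate is proved, for large and then for small perturbations, and its consequences are drawn.

## 2 THE TABLE OF A DIGRAPH

The distance of [7] is given by $d^2=\frac12(d_+^2+d_-^2)$, where

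$$d_\pm^2(i,j)=\frac{|\Gamma^\pm(i)\,\triangle\,\Gamma^\pm(j)|}{|\Gamma^\pm(i)|+|\Gamma^\pm(j)|}.$$

The *table* of $G$ is the matrix $D=(d^2(i,j))$. It depends only on $MM^T$ and $M^TM$, where $M$ is the adjacency matrix, and it is the same for $G$ and $G^T$.

Let $X=2M-\mathbf 1\mathbf 1^T$ be the sign matrix of $G$. Let $\Xi=[X,\,X^T]$, with rows $\xi_1,\dots,\xi_n\in\{\pm1\}^{2n}$, and put

$$\Phi=\Xi\Xi^T=XX^T+X^TX,\qquad r^+=X\mathbf 1,\qquad r^-=X^T\mathbf 1,\qquad t=r^++r^- .$$

Thus $t_i=2\deg_G(i)-2n$. A prime always refers to a second digraph $G'$.

With $g=(XX^T)_{ij}$ and $s=r_i^++r_j^+$, we have

$$d_+^2(i,j)=\frac{n-g}{2n+s}=\frac12-\frac{g+s/2-f(g,s)}{2n},\qquad f(g,s)=\frac{(g+s/2)\,s}{2n+s}.$$

Adding the corresponding formula for $d_-^2$ gives

$$4n\Big(\tfrac12\mathbf 1\mathbf 1^T-D\Big)=\Phi+\tfrac12\big(t\mathbf 1^T+\mathbf 1t^T\big)+R. \tag{1}$$

Here $R_{ii}=-t_i$, and for $i\ne j$ the entry $-R_{ij}$ is the sum of the two values of $f$.

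Complementation replaces $X$ by $2I-X$, hence $\Phi$ by $\Phi-4(X+X^T)+8I$. It therefore leaves the first term of (1) nearly unchanged.

## 3 ILLUSTRATIVE EXAMPLES OF DIGRAPHS SHARING A TABLE

### 3.1 Dense components may be illusory

The symmetric matrices

$$\begin{pmatrix}\mathbf 1\mathbf 1^T&I_q\\ I_q&\mathbf 1\mathbf 1^T\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}I_q&\mathbf 1\mathbf 1^T\\ \mathbf 1\mathbf 1^T&I_q\end{pmatrix}$$

have the same square, as in the co-square pairs of [2]. So two complete digraphs joined by a two-way perfect matching have the table of a complete bipartite digraph.

### 3.2 A sink set may be invisible

Let $G$ be given by the following out-neighbourhoods.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\Gamma^+(i)$ | 1,5,6 | 2,3,4,5,6 | 1,3,7,8 | 2,4,7,8 | 5,7 | 6,7 | 1,5,7 | 2,6,8 |

To obtain $G'$, exchange the pairs $\{5,6\}$ and $\{7,8\}$ in the first four lists. This is a rank one switch of the kind classified in [11]. Indeed $M-M'=uv^T$, where

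$$u=(1,1,-1,-1,0,0,0,0)^T,\qquad v=(0,0,0,0,1,1,-1,-1)^T .$$

Since $(M+M')v=0$ and $(M+M')^Tu=0$, both Gram matrices are preserved, and $D=D'$.

The set $\{1,5,6,7\}$ is a sink set of $G$. But $G'$ is strongly connected, because it contains the circuit $1,8,2,4,5,7,1$ and the path $2,3,6,7$.

Now replace each vertex by a complete digraph of order $q$, and each arc by all $q^2$ corresponding arcs. The tables remain equal, and the first digraph has a sink set containing half of its vertices. In the second, *every vertex set $S$ has out-degree at least $|S|\,|V\setminus S|/64$*, so that there is not even a pseudo sink set.

To see this, let $s_a$ be the proportion of the $a$-th complete digraph lying in $S$. The out-degree of $S$ is $q^2\sum s_a(1-s_b)$, summed over the arcs and loops $(a,b)$ of $G'$. For any $a\neq b$, the product $s_a(1-s_b)$ is at most the sum of these products along a path from $a$ to $b$, by the union bound for independent Bernoulli variables. Summing over the 64 pairs $(a,b)$ gives the claim.

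## 4 THEORETICAL RESULTS FOR ALMOST ALL DIGRAPHS

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, $\operatorname{dist}$ for the Hamming distance and $h$ for the binary entropy. The *weight* of a vector is its number of non-zero coordinates. The matrix obtained by centering $Z$ in rows and columns is $Z^\circ$. It satisfies

$$\|Z^\circ\|\le\|Z\|,\qquad \|Z-Z^\circ\|\le2\|Z\|_{op}. \tag{2}$$

The letters $c$ and $C$ denote positive absolute constants, which may vary from line to line. Constants in $O(\cdot)$ are absolute, and $n$ is large. Probabilities refer to a uniform random digraph, so the off-diagonal entries of $X$ are independent signs.

Besides the bounded differences inequality [13], we use five known results.

* **Finner [8].** If events $E_j$ depend on independent variables, each variable being involved in at most two events, then $P(\bigcap E_j)\le\prod P(E_j)^{1/2}$.
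* **Erdős [4].** A sum of independent signs with $w$ non-zero integer coefficients lies in a given interval of length $\ell$ with probability $O((\ell+1)/\sqrt w)$.
* **Rudelson and Vershynin [15, Theorem 2.1].** For a matrix $A$ and a vector $x$ of independent signs, $P(\,|\,\|Ax\|-\|A\|\,|>y)\le2\exp(-cy^2/\|A\|_{op}^2)$.
* **Norm bound [17, Theorem 4.4.5].** A $k\times l$ matrix whose entries are independent signs or zeros has operator norm at most $C(\sqrt k+\sqrt l+y)$ with probability at least $1-2\exp(-y^2)$.
* **Friedgut, Kalai and Naor [9].** A function $\{\pm1\}^N\to\{\pm1\}$ with Fourier weight $1-\theta$ on level one agrees with some $\pm x_j$ outside a proportion $O(\theta)$ of the cube.

LEMMA 4.1 *Let $z\in\mathbb Z^{2n}$ have weight $w\ge1$, and let $J\subset V$. The probability that all the $z\cdot\xi_j$, $j\in J$, lie in a given interval of length $\ell$ is at most $(C(\ell+1)/\sqrt w)^{|J|/2}$. If $\ell<2$, it is also at most $2^{-(|J|-1)/2}$.*

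The coordinates of $\xi_j$ other than $j$ and $n+j$ are independent signs, and each arc is involved in two of the $\xi_j$. The first bound thus follows from the inequalities of Erdős and Finner. If $\ell<2$, each event has probability at most $1/2$, unless $z$ is supported in $\{j,n+j\}$. This happens for at most one $j$. ∎

LEMMA 4.2 *There is $a>0$, and for each $\varepsilon>0$ there is $\beta>0$, such that almost all digraphs have the following properties.*

*(a) $\|X\|_{op}\le C\sqrt n$.*

*(b) The entries of $r^\pm$, and the off-diagonal entries of $XX^T$ and $X^TX$, are at most $n^{0.6}$ in absolute value. Moreover $\|t\|_1\ge n^{3/2}$.*

*(c) If $z\in\{0,\pm1\}^{2n}$, $|J|\ge0.99n$ and $b\in\mathbb R$, then $\sum_{j\in J}(z\cdot\xi_j-b)^2\ge a^2n\|z\|^2$.*

*(d) Every submatrix of $\Xi$ with at most $\beta n$ rows and at most $\beta n$ columns has operator norm at most $\varepsilon^2\sqrt n$.*

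Properties (a) and (d) follow from the norm bound applied to $X-I$ and to its at most $2^{2h(\beta)n}$ relevant submatrices. Property (b) follows from bounded differences, since $E|t_i|\sim2\sqrt{n/\pi}$.

For (c), fix a small $a_0>0$. We show that, for every $z$ of weight $w\ge1$, no interval of length $a_0\sqrt w$ contains $0.98n$ of the $z\cdot\xi_j$. This gives (c) with $a=a_0/20$.

There are $O(n)$ intervals and at most $2^{0.15n}$ index sets to consider. For $w\ge a_0^{-2}$, there are at most $9^n$ vectors, and Lemma 4.1 gives the probability bound $(2Ca_0)^{0.49n}$. For $w<a_0^{-2}$, there are polynomially many vectors, and it gives $2^{-(0.98n-1)/2}$. Both union bounds tend to zero when $a_0$ is small. ∎

### 4.1 Nearly additive relations on the cube

Aaronson and Nguyen [1] describe the orthogonal maps that keep an inverse polynomial proportion of $Q=\{\pm1\}^N$ inside $Q$. We need a statement of the same kind for exponentially small proportions, under an approximate hypothesis.

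LEMMA 4.3 *For every $\tau>0$ there is $\gamma>0$ such that the following holds for large $N$. Let $\mathcal R\subset Q\times Q$. Assume that, whenever four pairs $(a_l,b_l)\in\mathcal R$ satisfy $a_1+a_2=a_3+a_4$, the vector $b_1+b_2-b_3-b_4$ has weight at most $\gamma N$. Then there is a signed permutation $\Pi$ of the coordinates such that*

$$Z=\{b:\ \operatorname{dist}(b,\Pi a)>\tau N\text{ for some }a\text{ with }(a,b)\in\mathcal R\}$$

*has at most $2^{(1-\gamma)N}$ elements.*

Choose successively $\theta$, $\mu$ and $\gamma$, each small in terms of $\tau$ and of those before it. Call *chart* an injective map $\psi:S\to Q$ whose graph lies in $\mathcal R$, with $|S|\ge2^{(1-\gamma-h(\gamma))N}$.

Any part of $\mathcal R$ having more than $2^{(1-\gamma)N}$ second components contains a chart. Indeed, select a maximal family of second components at mutual distances greater than $\gamma N$, and a partner for each. The hypothesis forces these partners to be distinct. We may therefore assume that a chart exists.

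Given a chart, let $\pi x$ be a point of $S$ nearest to $x\in Q$, and put $F=\psi\circ\pi$. By bounded differences, $\operatorname{dist}(x,\pi x)\le\mu N$ for all but a proportion $o(1)$ of the points $x$.

• *Charts seldom shrink distances.* Take two charts, possibly equal. Let $x$ be uniform, let $y$ be obtained by changing each coordinate of $x$ independently with probability $3/4$, and let $\nu$ be the law of $(x,y)$. Call $(a_1,a_2)\in S_1\times S_2$ *shrunk* if

$$\operatorname{dist}(\psi_1a_1,\psi_2a_2)<\operatorname{dist}(a_1,a_2)-\theta N .$$

Fix a value of $a_1+a_2$, with $k$ zero coordinates. It is the sum of $2^k$ pairs of $Q\times Q$, all of the same $\nu$-mass. Suppose one of them is shrunk. The pairs of $S_1\times S_2$ with this sum have distinct images, and each image sum differs from that of the shrunk pair in at most $\gamma N$ places. So there are at most $2^{h(\gamma)N}4^{\gamma N}2^{k-\theta N}$ such pairs. Consequently the shrunk pairs have total mass at most $2^{-\theta N/2}$.

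Changing one coordinate multiplies a $\nu$-mass by at most 3. Hence $(\pi_1x,\pi_2y)$ is shrunk with probability at most

$$o(1)+2^{2h(\mu)N}3^{2\mu N}2^{-\theta N/2}=o(1).$$

It follows that $E\operatorname{dist}(F_1x,F_2y)\ge(3/4-2\theta)N$. Writing $F^{(k)}$ for the Fourier component of level $k$, this reads

$$\sum_k(-1/2)^k\langle F_1^{(k)},F_2^{(k)}\rangle=E\,[F_1x\cdot F_2y]\le(-1/2+4\theta)N. \tag{3}$$

• *Charts are nearly linear, and nearly equal.* For $F_1=F_2=F$, the left side of (3) is at least $-N/2+\frac38(N-\|F^{(1)}\|^2)$. So every chart has Fourier weight at most $11\theta N$ outside level one. For two charts, (3) and the Cauchy–Schwarz inequality then give $\langle F_1^{(1)},F_2^{(1)}\rangle\ge(1-30\theta)N$, whence

$$E\operatorname{dist}(F_1x,F_2x)=O(\theta N). \tag{4}$$

• *Construction of $\Pi$.* Fix $F_1$ and apply the theorem of Friedgut, Kalai and Naor to each of its coordinates. We obtain a map $L$, with $(Lx)_j=\pm x_{\sigma(j)}$, such that $E\operatorname{dist}(F_1x,Lx)=O(\theta N)$.

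At least half of the points $x$ satisfy both $\operatorname{dist}(F_1x,Lx)\le C\theta N$ and $\operatorname{dist}(x,\pi_1x)\le\mu N$. Since $\psi_1$ is injective, at most $2^{(h(C\theta)+h(\mu))N}$ of them share a value of $Lx$. So $\sigma$ takes at least $(1-h(C\theta)-h(\mu))N-1$ values. Correcting its repetitions gives a signed permutation $\Pi$ with $E\operatorname{dist}(F_1x,\Pi x)\le\tau N/4$.

If $Z$ were too large, there would be a second chart made of pairs with $\operatorname{dist}(b,\Pi a)>\tau N$. We would then have $E\operatorname{dist}(F_2x,\Pi x)\ge(\tau-\mu-o(1))N$, contrary to (4). ∎

### 4.2 Large perturbations

PROPOSITION 4.4 *For every $\tau>0$ there is $\eta>0$ such that, for almost all $G$, every digraph $G'$ with $\|\Phi-\Phi'\|\le\eta n^{3/2}$ satisfies $\delta(G,G')\le26\tau n^2$.*

We may assume $\tau<1$. Take $\gamma<1$ from Lemma 4.3, with $N=2n$. Put $\kappa=\gamma\tau/10$ and $k=\lceil\kappa n\rceil$, and let $Y$ consist of the first $k$ rows of $\Xi$. These rows play the part of the random weighings of Erdős and Rényi [5].

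• *$Y$ detects heavy vectors.* For some $\alpha>0$, almost all $G$ satisfy $\|Yz\|>4\alpha n$ for every $z\in\{0,\pm2,\pm4\}^{N}$ of weight greater than $\gamma N$. Indeed, if this fails for $z$, then half of the coordinates of $Yz$ are at most $6\alpha\sqrt{n/\kappa}$ in absolute value. By Lemma 4.1, the total probability of failure is at most

$$5^{2n}\,2^k\,(C\alpha/\sqrt{\kappa\gamma})^{k/4},$$

which tends to zero for small $\alpha$.

• *$\Xi'$ is close to a signed rearrangement of $\Xi$.* Condition on such a $Y$. For each $k\times N$ sign matrix $Y'$, the relation

$$\mathcal R=\{(a,b):\|Y'a-Yb\|\le\alpha n\}$$

satisfies the hypothesis of Lemma 4.3. We obtain $\Pi$ and $Z$, depending only on $Y$ and $Y'$.

For $i>k$, the vector $\xi_i$ has $2k+2$ fixed coordinates and is otherwise uniform. It therefore lies in $Z$ with probability at most $2^{2k+2-2\gamma n}\le2^{-\gamma n}$. By Finner's inequality, the probability that $\tau n$ of these vectors lie in $Z$, for some $Y'$, is at most

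$$2^{2kn}\,2^n\,2^{-\gamma\tau n^2/2}=o(1).$$

We discard this event.

Now let $\eta=\alpha\sqrt\tau$, let $G'$ be as in the statement, and take for $Y'$ the first $k$ rows of $\Xi'$. The vector $Y\xi_i-Y'\xi_i'$ is part of column $i$ of $\Phi-\Phi'$, so $(\xi_i',\xi_i)\in\mathcal R$ for all but $\tau n$ indices. Thus $\operatorname{dist}(\xi_i,\Pi\xi_i')\le2\tau n$ for all but $3\tau n$ indices.

It follows that $\Xi'$ differs in at most $8\tau n^2$ entries from a matrix $[A_1,A_2]$ obtained from $\Xi$ by a signed permutation of the columns. As $\Xi'=[X',X'^T]$, the matrices $A_1$ and $A_2^T$ differ in at most $8\tau n^2$ entries.

• *Only four rearrangements remain.* For a given signed permutation we can write

$$(A_1)_{ij}=(\Lambda_j)_{i,u_j},\qquad (A_2^T)_{ij}=(\Lambda^*_i)_{v_i,j},$$

where $u_j,v_i\in V$ and each of $\Lambda_j,\Lambda_i^*$ is one of the four symbols $\pm X,\pm X^T$. Call $(i,j)$ *forced* if $u_j=j$, $v_i=i$ and $\Lambda_j=\Lambda_i^*$.

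Leave aside the at most $3n$ pairs with $i=j$, $i=u_j$ or $j=v_i$. For any other unforced pair, the two entries are either independent signs or opposite signs. So they disagree with probability at least $1/2$.

One arc affects the number of disagreements by at most 2. We apply bounded differences and a union bound over the $2^{2n}(2n)!$ signed permutations. For almost all $G$, the number of disagreements is then always at least half the number of unforced pairs, minus $\tau n^2$.

In our situation there are therefore at most $18\tau n^2$ unforced pairs, and some row $i$ contains at most $18\tau n$ of them. All but $18\tau n$ columns of $A_1$ coincide with those of $\Lambda_i^*$. Hence $X'$ differs from $\Lambda_i^*$ in at most $26\tau n^2$ entries. ∎

### 4.3 Small perturbations

Put $B(S,T)=ST^T+TS^T+S^TT+T^TS$. This bilinear map is symmetric, and $\|B(S,T)\|\le4\|S\|_{op}\|T\|$. For two digraphs satisfying (a), set

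$$e=|G\triangle G'|,\qquad \Delta=\tfrac12(X-X'),\qquad \Sigma=\tfrac12(X+X'),\qquad \Psi=\Phi-\Phi' .$$

Then $\|\Delta\|^2=e$, and

$$\Psi=2B(\Sigma,\Delta),\qquad \|\Psi\|=O(\sqrt{ne}). \tag{5}$$

PROPOSITION 4.5 *There are $\tau,c>0$ and a set containing almost all digraphs such that any two of its members with $e\le\tau n^2$ satisfy $\|\Psi^\circ\|\ge c\sqrt{ne}$.*

Choose a small absolute constant $\varepsilon$, then $\beta\le\varepsilon^4$ as in Lemma 4.2, then $\tau$ small in terms of both. The set consists of the digraphs satisfying (a)–(d) and two further properties, (e) and (f), introduced below. We assume $e\ge 1$.

Let $z_i=(\xi_i-\xi_i')/2$ have weight $w_i$, so that $\sum w_i=2e$. Let $K$ consist of the $k=\lfloor\beta n\rfloor$ vertices of largest weight, ties being broken by label, and let $J=V\setminus K$. For $j\in J$ we have

$$w_j\le w:=2e/k\le\beta n .$$

• *1st case: $\sum_{i\in K}w_i\ge\varepsilon^2e$.* Let $\bar\psi_j$ be the mean of column $j$ of $\Psi$. For suitable numbers $b_i$,

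$$\Psi^\circ_{ij}=2(z_i\cdot\xi_j-b_i)+2\,\xi_i'\cdot z_j-\bar\psi_j .$$

We estimate the three terms on the block $K\times J$. By (c), the first has norm at least $2a\varepsilon\sqrt{ne}$. By (d), applied to $G'$ for each $j$, the second has norm at most $2\varepsilon^2\sqrt{2ne}$. The third has norm at most $\sqrt{k/n}\,\|\Psi\|=O(\varepsilon^2\sqrt{ne})$. Hence $\|\Psi^\circ\|\ge a\varepsilon\sqrt{ne}$.

• *2nd case: $\sum_{i\in K}w_i<\varepsilon^2e$.* Some vertex of $J$ has positive weight, so all vertices of $K$ do, and $e\ge k$. Put

$$\lambda=e/n^2\le\tau,\qquad m=\lceil n\lambda^{5/8}\rceil\ge n^{1/3}.$$

Let $\Delta_1$ be $\Delta$ with the rows and columns of $K$ replaced by zeros. Then $\|\Delta-\Delta_1\|\le\varepsilon\sqrt e$, and the rows and columns of $\Delta_1$ have weight at most $w$.

Split the singular value decomposition as $\Delta_1=\Theta+\Omega$, where $\Omega$ collects the singular values at most $\lambda^{1/8}\sqrt n$. The rank $r$ of $\Theta$ is at most $n\lambda^{3/4}$. Both matrices depend on $\Delta$ alone. We first show that $\Theta$ is negligible, using the following property.

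*(e) For all $k\le e\le\tau n^2$, if $P_1$ and $P_2$ are orthogonal projectors, each onto a space spanned by at most $m$ vectors of $\{0,\pm1\}^n$ of weight at most $w$, then $\|P_1XP_2\|\le3m$.*

The linear map sending the off-diagonal signs to $P_1(X-I)P_2$ has Frobenius norm at most $m$ and operator norm at most 1. Also $\|P_1P_2\|\le m$. By [15], a given pair of projectors fails with probability at most $2\exp(-cm^2)$. There are at most $(6n/w)^{2wm}$ pairs. Since $w\le3\lambda n/\beta$, this number is below $\exp(cm^2/2)$ for small $\tau$. Summing over $e$ shows that almost all digraphs satisfy (e).

We now use the sampling argument of Frieze, Kannan and Vempala [10]. Write $\Theta=\sum_i p_iy_i^T$, where the $y_i^T$ are the rows of $\Delta_1$ and the $p_i$ are the columns of the projector onto the range of $\Theta$. Draw $i$ with probability $\pi_i=\|y_i\|^2/\|\Delta_1\|^2$. The matrix $p_iy_i^T/\pi_i$ has mean $\Theta$ and expected squared norm at most $re$.

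Averaging $m$ independent copies, we find $m$ rows of $\Delta_1$ such that the projector $P_2$ onto their span satisfies

$$\|\Theta-\Theta P_2\|^2\le re/m\le\lambda^{1/8}e .$$

In the same way, $m$ columns give $P_1$ with $\|\Theta-P_1\Theta\|^2\le\lambda^{1/8}e$.

Both spans consist of vectors vanishing on $K$, so $P_1\Delta_1P_2=\frac12P_1(X-X')P_2$. By (e), applied to both digraphs, this matrix has norm at most $3m\le6\lambda^{1/8}\sqrt e$. Therefore

$$\|\Theta\|^2=\langle P_1\Delta_1P_2,\Theta\rangle+\langle\Delta_1,\Theta-P_1\Theta P_2\rangle\le(6\lambda^{1/8}+2\lambda^{1/16})e\le\varepsilon^2e,$$

and so

$$\|\Delta-\Omega\|\le2\varepsilon\sqrt e. \tag{6}$$

It remains to bound the contribution of $\Omega$ from below.

*(f) For every matrix $\Delta$ with entries $0,\pm1$, zero diagonal and $k\le e\le\tau n^2$ non-zero entries, if the associated $\Omega$ satisfies (6), then $\|B(X,\Omega)\|\ge\sqrt{ne}$.*

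Fix $\Delta$ and consider the linear map sending the off-diagonal signs to $B(X-I,\Omega)$. Its operator norm is at most $4\lambda^{1/8}\sqrt n$. For distinct $i,j,l$, the sign $X_{ij}$ has coefficient $\Omega_{lj}$ in the entries $(i,l)$ and $(l,i)$, and coefficient $\Omega_{il}$ in the entries $(j,l)$ and $(l,j)$. The squared Frobenius norm of the map is thus at least

$$4(n-2)\sum_{i\ne j}\Omega_{ij}^2\ge4(n-2)(1-2\varepsilon)^2e\ge3ne .$$

As $\|B(I,\Omega)\|\le4\sqrt e$, the probability of failure is at most $2\exp(-ce\lambda^{-1/4})$, by [15]. There are at most $(6/\lambda)^e$ matrices $\Delta$ with $e$ non-zero entries. For small $\tau$, the sum over $e\ge k$ tends to zero, so almost all digraphs satisfy (f).

Finally, since $\Sigma=X-\Delta$,

$$\tfrac12\Psi=B(X,\Omega)-B(\Delta,\Omega)+B(\Sigma,\Delta-\Omega).$$

The last two terms have norms $O(\lambda^{1/8}\sqrt{ne})$ and $O(\varepsilon\sqrt{ne})$. By (2), centering changes the first term by $O(\lambda^{1/8}n)=O(\lambda^{1/8}\beta^{-1/2}\sqrt{ne})$. With our choice of constants, (f) gives $\|\Psi^\circ\|\ge\sqrt{ne}$. ∎

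### 4.4 The distance between two tables

THEOREM 4.6 *There are absolute constants $c,C>0$ and sets $\mathcal T_n$ containing almost all digraphs such that, for large $n$ and all $G,G'\in\mathcal T_n$,*

$$c\,\frac{\rho(G,G')}{n}\le\|D-D'\|^2\le C\,\frac{\rho(G,G')}{n}.$$

Take $\tau$ from Proposition 4.5, and apply Proposition 4.4 with $\tau/26$. Let $\mathcal T_n$ consist of the $G$ such that $G,G^T,\bar G,\bar G^T$ all satisfy the conclusion of Proposition 4.4 and belong to the set of Proposition 4.5.

Replacing $G$ by $G^T$ if necessary, we have $\delta=|H\triangle G'|$ with $H=G$ or $H=\bar G$. Put

$$\Psi=\Phi(H)-\Phi(G'),\qquad u=t-t',\qquad U=\tfrac12(u\mathbf 1^T+\mathbf 1u^T).$$

Then $\rho=\delta+\|u\|^2/4$. By (1),

$$4n(D'-D)=\Psi+U+E,\qquad\text{where } E=R-R'+\Phi(G)-\Phi(H).$$

We first claim that

$$c\sqrt{n\delta}\le\|\Psi^\circ\|\le\|\Psi\|\le C\sqrt{n\delta}.$$

The upper bound is (5). For $\delta\le\tau n^2$, the lower bound is Proposition 4.5. For $\delta>\tau n^2$, Proposition 4.4 gives $\|\Psi\|>\eta n^{3/2}$, and centering costs only $O(n)$, by (2) and (a).

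Now $U^\circ=0$, so $\|\Psi+U\|\ge\|\Psi^\circ\|\ge c\|\Psi\|$, and hence also $\|U\|\le C\|\Psi+U\|$. Since $n\|u\|^2/2\le\|U\|^2\le n\|u\|^2$, the norm $\|\Psi+U\|$ lies between two constant multiples of $\sqrt{n\rho}$. It suffices to prove that $\|E\|\le o(1)\sqrt{n\rho}$.

• *1st case: $H=G$.* On the box $|g|\le n^{0.6}$, $|s|\le2n^{0.6}$, the partial derivatives of $f$ are $O(n^{-0.4})$. By (a), each of $XX^T$ and $X^TX$ changes by $O(\sqrt{n\delta})$ in norm. By (b),

$$\|r^\pm-r'^\pm\|^2\le\|r^\pm-r'^\pm\|_\infty\,\|r^\pm-r'^\pm\|_1\le4n^{0.6}\delta .$$

Adding the off-diagonal and diagonal contributions,

$$\|E\|=O\big(n^{-0.4}(\sqrt{n\delta}+n^{0.8}\sqrt\delta)+n^{0.3}\sqrt\delta\big)=O(n^{-0.1}\sqrt{n\delta}).$$

• *2nd case: $H=\bar G$.* By (b), $\|R\|$ and $\|R'\|$ are $O(n^{1.2})$. Also $\|\Phi(G)-\Phi(\bar G)\|=O(n)$, so $\|E\|=O(n^{1.2})$.

On the other hand, $t(\bar G)=4\cdot\mathbf 1-t$ and $\|t(\bar G)-t'\|_1\le4\delta$. By (b) again, $\|u\|_1\ge2n^{3/2}-4n-4\delta$. Thus either $\delta\ge n^{3/2}/4$ or $\|u\|^2\ge n^2/2$. In both situations

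$$\rho\ge n^{3/2}/4, \tag{7}$$

so that $\sqrt{n\rho}\ge n^{1.25}/2$, which dominates $\|E\|$. ∎

Consequence 4.7 *For almost all $G$, the only digraphs on $V$ having the table of $G$ are $G$ and $G^T$.*

If $G,G'\in\mathcal T_n$ have the same table, then $\rho=0$. Inequality (7) excludes the second case, so $G'\in\{G,G^T\}$. Each digraph outside $\mathcal T_n$ therefore shares its table with at most two members of $\mathcal T_n$. These members form a proportion $o(1)$ of all digraphs. ∎

### 4.5 The precision needed to rule out the complement

Let $\operatorname{err}(G,G')=\|D-D'\|/n$ be the root mean square difference between two tables. By Theorem 4.6, an error $o(n^{-1/2})$ between members of $\mathcal T_n$ forces $\delta=o(n^2)$. This leaves four possibilities. Reducing them to two requires a much finer precision.

Consequence 4.8 *(i) If $G,G'\in\mathcal T_n$ and $\operatorname{err}(G,G')\le cn^{-3/4}$, then $G'$ differs from $G$ or from $G^T$ in at most $Cn^3\operatorname{err}(G,G')^2$ arcs.*

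*(ii) Let $\omega(n)\to\infty$. For almost all $G$, there is $G'\in\mathcal T_n$ with $\operatorname{err}(G,G')\le\omega n^{-3/4}$ that differs from both $G$ and $G^T$ in at least $(\frac12-o(1))n^2$ arcs.*

For (i), the theorem gives $\rho\le Cn^3\operatorname{err}^2$. When $c$ is small this is less than $n^{3/2}/4$, and (7) excludes the second case.

For (ii), we may assume $\omega=o(\sqrt n)$. Let $s_i$ be the sum of the off-diagonal entries of row $i$ of $X$. Independently in each row, change $|s_i|$ off-diagonal entries, chosen uniformly among those having the sign of $s_i$. This replaces $s_i$ by $-s_i$ and, by symmetry, preserves the uniform law. It changes $O(n^{3/2})$ entries on average. The change in any column sum is a sum of independent symmetric variables, each of variance $O(n^{-1/2})$, so it has variance $O(\sqrt n)$.

Perform the same operation on the columns, then take the complement, and call the result $G'$. This digraph is uniform. Each off-diagonal row or column sum has had its sign changed twice, up to an error of variance $O(\sqrt n)$. Hence $|\bar G\triangle G'|+\|t-t'\|^2$ has mean $O(n^{3/2})$.

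With probability tending to 1, this quantity is at most $\omega n^{3/2}$ and both digraphs lie in $\mathcal T_n$. The theorem then gives $\operatorname{err}(G,G')=O(\sqrt\omega\,n^{-3/4})$. Finally $|\bar G\triangle G|=n(n-1)$, and $|\bar G\triangle G^T|=(\frac12+o(1))n^2$ for almost all $G$. ∎

## NOTES

1. Theorem 4.6 compares two members of $\mathcal T_n$, whereas Consequence 4.7 allows an arbitrary second digraph. Both concern the uniform law and make no claim about sparse digraphs or about the family $G_{p,q}$ of [7].
2. The constants are not made explicit, and the proof does not give an efficient reconstruction algorithm.
3. Since $4(MM^T+M^TM)=\Phi+t\mathbf 1^T+\mathbf 1t^T+2n\mathbf 1\mathbf 1^T$, the same proof, without the remainder $R$, applies when $D$ is replaced by $(MM^T+M^TM)/n$. Up to scale, this is the bibliometric symmetrization of [16].
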